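# OPTIMIZATION ON A COMPACT SPACE IN THE MEAN: THE SOBOLEV EXPONENT AND THE DIFFERENTIABILITY THRESHOLD OF GENERIC SMOOTH POPULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimizers whose types fill an $m$-dimensional cube maximize smooth, not necessarily concave, utilities on a compact semi-algebraic region. The region is moved by affine maps depending analytically on $\ell$ parameters in a compact cube. Individual choices jump, and we study the smoothness of their mean for open dense sets of utilities. For any given $s<(m+1)/2$, the mean has $s$ Sobolev derivatives, whatever $\ell$ may be. For fixed $\sigma>0$ and large $m$, it is of class $C^\sigma$ as long as $\ell\le \Lambda^{m-O(\sqrt m)}$, where $\Lambda=(1+\sigma)^{1+1/\sigma}/\sigma$. For parametrized objectives and for consumer demand, neither $(m+1)/2$ nor $\Lambda$ can be increased. In particular, $m$ dimensions of heterogeneity generically make non-convex mean demand continuously differentiable for $4^{m+O(\sqrt m)}$ goods, and for no more.

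**Notation:** Throughout, $m,\ell,n\ge1$, $A=[0,1]^m$, $P\subset\mathbb R^\ell$ is a compact cube with edges parallel to the axes, and $X\subset\mathbb R^n$ is non-empty, compact and semi-algebraic. $T_{a,p}$ is an invertible affine map of $\mathbb R^n$ whose coefficients are real-analytic in $(a,p)$ near $A\times P$. We put $F(a,p)=T_{a,p}X$ and fix a compact box $\Omega\subset\mathbb R^n$, with non-empty interior, containing all these sets.

The space $\mathcal U=C^\infty(\Omega\times A)$ carries its usual topology, and $\|\cdot\|_R$ is the $C^R$ norm. $\mathcal P_d$ is the space of polynomials of degree at most $d$ in $x$ and at most $d$ in $a$. The norm $\|\cdot\|$ of a polynomial is the Euclidean norm of its coefficients. $H^s$ is the $L^2$ Sobolev space. $C^\sigma$ has its classical meaning for integer $\sigma$ and is the Hölder class otherwise. Constants $C$ may change from line to line, but never depend on the small scales $h,\delta,\theta,\eta,\zeta$ or on the points $a,p$.

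**Aim:** For $U\in\mathcal U$ and $\delta\ge0$, put
$$\alpha_U^\delta(a,p)=\{x\in F(a,p)\mid U(x,a)\ge \max_{F(a,p)}U(\cdot,a)-\delta\},\qquad \alpha_U=\alpha^0_U .$$
Let $\xi_U(a,p)=T_{a,p}y$, where $y$ is the lexicographically least maximizer of $U(T_{a,p}\,\cdot\,,a)$ on $X$.[1] We study the *mean optimizers*
$$M_U^\varphi(p)=\int_A\varphi(\xi_U(a,p),a)\,da\qquad(\varphi\in\mathcal U,\ p\in P).$$
Call a property *generic* if it holds for all $U$ in an open dense subset of $\mathcal U$. The subset may depend on the order of smoothness asserted, but not on $\varphi$. We seek

(a) the generic Sobolev exponent of $M^\varphi_U$;

(b) its generic Hölder exponent; and

(c) the number of parameters for which it is generically of a prescribed class $C^\sigma$.

In the models (S) and (W) below, the answers are as follows. For (a) it is $(m+1)/2$, not attained. For (b) it is asymptotic to $m/D$, where $D$ is the least integer with $\binom{m+D}{m}>\ell$, provided $\ell$ grows faster than every power of $m$ and at most exponentially. For (c) it is $\Lambda^{m+O(\sqrt m)}$. The positive halves of these statements hold for all $X$ and $T$ as above.

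**Motivation:** [Sertel, 1972] asks in what sense optimization on a compact space is continuous, and proves upper semi-continuity jointly in the utility, the incentive and a parameter. For one optimizer little more can be expected, since a jump between two local maxima survives all small perturbations. Whoever sets an incentive or a price, however, usually faces a population, and needs derivatives of its mean response.

[Debreu, 1972] suggested that averaging over diverse agents should supply such derivatives. We ask how much diversity this takes. One might expect each parameter to require its own direction of heterogeneity. In fact about $\log_4\ell$ directions are necessary and sufficient for one derivative.

**Interpretation:** The point $a$ is a type, $U(\cdot,a)$ is its utility, and $F(a,p)$ is its feasible region. Taking $\varphi(x,a)=\rho(a)x_j$, with $\rho$ a smooth density on $A$, gives the $j$-th coordinate of the mean choice. There are two principal models.

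(S) *Parametrized objectives.* Let $X_1$ be a compact semi-algebraic set with non-empty interior in a Euclidean space of positive dimension. Put $X=X_1\times\{0\}$ and $T_{a,p}(x_1,x_2)=(x_1,x_2+p)$. Type $a$ then maximizes $U(x_1,p,a)$ over $x_1\in X_1$. With $U=u(x,a,g(x,a))$, this is a population of Sertel's optimizers, having tastes $u$ and facing the incentive function $g$.

(W) *Consumer demand.* Let $n=\ell\ge2$, let $P$ lie in the open positive orthant, and put $X=\{y\ge0\mid\sum y_i\le1\}$ and $T_{a,p}y=(y_i/p_i)_i$. Then $F(a,p)$ is the budget set $\{x\ge0\mid \langle p,x\rangle\le1\}$.[2]

**Method/Procedure:** We first take $U$ to be a random polynomial and expand a high moment of a finite difference of $M_U^\varphi$ as an integral over tuples of types. A tuple contributes very little if the utility of one of its types can be varied without disturbing the others. The remaining tuples are measured in Lemma 1 and Proposition 1, which is where the sharp constants arise. Lemma 2 and Proposition 2 complete the moment estimate.

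Lemmas 3 and 4 convert this estimate into one holding on an open dense set of smooth utilities (Proposition 3, Theorem I). Theorem II gives matching counterexamples, and its Corollary locates the threshold.

**Analytic Refresher:** We use the following known facts.

(R1) Let $\Delta$ be the $K$-th forward difference with step $he$, where $e$ is a coordinate vector, and let $P_h=\{p\in P\mid p+Khe\in P\}$. Let $0<s<K$, $1\le q\le\infty$ and $f\in L^q(P)$. If $\|\Delta f\|_{L^q(P_h)}\le Ch^s$ for each $e$ and all small $h$, then $f$ lies in the Nikol'skii space $B^s_{q,\infty}(P)$, with a corresponding bound on its norm. This space embeds in $C^\sigma(P)$ for $0<\sigma<s-\ell/q$ and, if $q=2$, in $H^{s'}(P)$ for $s'<s$. [Besov, Il'in and Nikol'skii, 1979, §18].

(R2) The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal [van den Dries and Miller, 1994], and "definable" will refer to it. If a globally subanalytic function is integrable in some of its variables for every value of the others, its integral is a definable function of the others [Cluckers and Miller, 2011].

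In every o-minimal structure, including the semi-algebraic one, choices can be made definably, definable functions are piecewise $C^1$, and the members of a definable family have boundedly many connected components. The boundary of a definable subset of $\mathbb R^N$ has dimension less than $N$. For non-empty definable $S$, we have $\dim(\bar S\setminus S)<\dim S$. [van den Dries, 1998, Chs. 3, 4, 6, 7].

(R3) Let $s_1(E)\ge s_2(E)\ge\cdots$ be the singular values of a matrix $E$. If $E'$ has rank at most $q$, then $s_j(E+E')\ge s_{j+q}(E)$. The product $s_1(E)\cdots s_k(E)$ is at least the volume spanned by any $k$ columns, and at most the sum of the absolute values of the $k\times k$ minors.

---

**Lemma 1:** Let $D\ge1$, $N=\binom{m+D}{m}$ and $v(a)=(a^\beta)_{|\beta|\le D}\in\mathbb R^N$. Let $Q<N$ and
$$0<\kappa<\frac{m+1}{D}\Big(1-\frac QN\Big).$$
Then there is a constant $C$ such that, for every linear subspace $Z\subset\mathbb R^N$ of dimension at most $Q$ and every $\eta>0$,
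$$\operatorname{vol}\{a\in A\mid \operatorname{dist}(v(a),Z)\le\eta\}\le C\eta^\kappa .$$

**Proof:** Call the set $S$, and assume $\operatorname{vol}S>0$ and $\eta\le1$. Using an orthonormal basis adapted to $Z$, we see that any $N$ vectors $v(a)$ with $a\in S$ satisfy $|\det|\le C\eta^{N-Q}$. We look for $N$ of them with a large determinant.

Let $(Y_1,\dots,Y_m)$ be uniform on $S$. Let $f_j$ be the conditional density of $Y_j$ given $Y_1,\dots,Y_{j-1}$, and put $H_j=-\mathbb E\log f_j(Y_j)\le0$. The product of the $f_j$ is $1/\operatorname{vol}S$ on $S$, so $\sum_jH_j=\log\operatorname{vol}S$.

Grow a random tree as follows. Draw $y_0,\dots,y_D$ independently from the law of $Y_1$. For each $i$, draw $y_{i0},\dots,y_{iD}$ independently from the law of $Y_2$ given $Y_1=y_i$, and continue in this way for $m$ levels. For $|\beta|\le D$, the point $a_\beta=(y_{\beta_1},y_{\beta_1\beta_2},\dots,y_{\beta_1\dots\beta_m})$ lies in $S$ almost surely. Moreover,
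$$|\det(v(a_\beta))_{|\beta|\le D}|=\prod_{|\beta|\le D}\ \prod_{j=1}^m\ \prod_{i<\beta_j}\big|y_{\beta_1\dots\beta_{j-1}\beta_j}-y_{\beta_1\dots\beta_{j-1}i}\big| .\tag{1}$$
To see this, replace the power $a_1^i$ in each monomial by $\prod_{i'<i}(a_1-y_{i'})$. This change of basis has determinant $1$ and makes the matrix block triangular. The $i$-th diagonal block is $\prod_{i'<i}(y_i-y_{i'})$ times the analogous matrix for $m-1$ variables, degree $D-i$ and the subtree at $y_i$. Induction on $m$ gives (1).

Each factor of level $j$ in (1) is the distance between two conditionally independent draws $Y,Y'$ from $f_j$. For $0<\lambda<1$, Jensen's inequality gives
$$\mathbb E\log\frac{|Y-Y'|^{-\lambda}}{f_j(Y)}\le\log\sup_{y'}\int_0^1|y-y'|^{-\lambda}dy\le C ,$$
that is, $\lambda\,\mathbb E\log|Y-Y'|\ge H_j-C$. There are $\sum_\beta\beta_j=ND/(m+1)$ factors of each level. Hence
$$\frac{ND}{\lambda(m+1)}\log\operatorname{vol}S-C\ \le\ \mathbb E\log|\det|\ \le\ (N-Q)\log\eta+C .$$
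Taking $\lambda$ close to $1$ proves the lemma. #

Fix an even $q\ge2$ and a degree $d_0\ge1$, and let $0<\theta<1$. In a tuple $(a_1,\dots,a_q)\in A^q$, call the index $i$ *free* if some polynomial $\pi(a)$ of degree at most $d_0$ satisfies
$$\pi(a_i)=1,\qquad \pi(a_j)=0\quad(j\ne i),\qquad\|\pi\|\le1/\theta .$$
Call the tuple *$\theta$-tangled* if no index is free. A number $\gamma>0$ is *admissible for $q$* if, for some $d_0$, the $\theta$-tangled tuples have volume at most $C\theta^{\gamma q}$ for all $\theta$.

**Proposition 1:**

(1) $m/2$ is admissible for $q=2$.

(2) Let $D$ be a positive integer with $\varepsilon=(1/m+1/D)^{1/2}<1$ and $(m+1)^2q<\binom{m+D}{m}$. Then $(1-\varepsilon)^2m/D$ is admissible for $q$.

**Proof:** (*ad* (1)): The polynomial $\langle a-a_2,a_1-a_2\rangle/|a_1-a_2|^2$ has norm at most $C/|a_1-a_2|$. So a tangled pair has $|a_1-a_2|\le C\theta$, and such pairs have volume at most $C\theta^m$.

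(*ad* (2)): Take $d_0=D+1$. Let $v$ be as in Lemma 1, and let $v^+$ be the corresponding vector of monomials of degree at most $D+1$. Let $\mathcal T_\theta$ be the set of tangled tuples; these sets form a semi-algebraic family.

*A relation among the points.* In a tangled tuple, each $v^+(a_i)$ lies within $\theta$ of the span of the others. Otherwise its component orthogonal to that span, divided by its squared length, would be the coefficient vector of a polynomial making $i$ free. So there are $c^{(i)}\in\mathbb R^q$ with $c^{(i)}_i=1$ and $|\sum_jc^{(i)}_jv^+(a_j)|\le\theta$.

Put $c=2q\sum_it_ic^{(i)}$, with $t$ uniform on $[-1,1]^q$. Each event $|c_i|<1$ has probability at most $1/(2q)$. Hence some $c$ satisfies
$$|c_i|\ge1\ \text{ for all } i,\qquad |G|\le2q^2\theta,\quad\text{where } G=\sum_ic_iv^+(a_i).$$
By (R2), we may choose $c$ as a semi-algebraic function of $(\theta,a_1,\dots,a_q)$. For each $\theta$, both $c$ and $G$ are then $C^1$ on an open subset of full measure in $\mathcal T_\theta$. Write $G'$ for the Jacobian matrix of $G$ in the $mq$ variables $(a_1,\dots,a_q)$.

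For every $k\ge1$,
$$\int_{\mathcal T_\theta}s_1(G')\cdots s_k(G')\le C\theta^k .\tag{2}$$
Indeed, take a $k\times k$ minor of $G'$ and freeze the other $mq-k$ variables. The minor is then the Jacobian determinant of a map into a ball of radius $2q^2\theta$ in $\mathbb R^k$. Regular preimages of a point are isolated in their fibre, so by (R2) their number is uniformly bounded. The area formula, Fubini's theorem and (R3) give (2).

Let $E$ be the matrix whose $mq$ columns are the first partial derivatives of $v^+$ at $a_1,\dots,a_q$. We obtain $G'$ from $E$ by multiplying each column by the relevant $c_i$, which lowers no singular value, and adding a matrix with range in the span of the $v^+(a_i)$. Thus $s_j(G')\ge s_{j+q}(E)$. As $E$ is bounded, (2) yields
$$\int_{\mathcal T_\theta}s_1(E)\cdots s_{k+q}(E)\le C\theta^k .\tag{3}$$

*Two kinds of tuples.* Let $Z_i$ be the span of the columns of $E$ belonging to $a_1,\dots,a_{i-1}$, and put
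$$\lambda_i=\min_{|w|=1}\operatorname{dist}(\partial_wv^+(a_i),Z_i),\qquad\eta=\theta^{1-\varepsilon},\qquad g=\lceil\varepsilon q\rceil .$$

Suppose first that at least $g$ indices have $\lambda_i\ge\eta$. The $mg$ columns belonging to $g$ such indices span a volume of at least $\eta^{mg}$. Since $\varepsilon^2m=1+m/D$, the integer $k=mg-q$ is positive. By (3), the tangled tuples of this kind have volume at most
$$C\theta^{mg-q}\eta^{-mg}=C\theta^{\varepsilon mg-q}\le C\theta^{(\varepsilon^2m-1)q}=C\theta^{qm/D}.$$

In every other tuple, more than $(1-\varepsilon)q$ indices have $\lambda_i<\eta$. Consider such an index, with minimizing direction $w$. Let $f$ be any polynomial of degree at most $D$ which vanishes, with its gradient, at $a_1,\dots,a_{i-1}$. The polynomial $\tilde f(a)=\langle w,a-a_i\rangle f(a)$ has norm at most $C\|f\|$, its coefficient vector is orthogonal to $Z_i$, and $\partial_w\tilde f(a_i)=f(a_i)$. Therefore $|f(a_i)|\le C\eta\|f\|$.

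By duality, $v(a_i)$ lies within $C\eta$ of the span of the values and first derivatives of $v$ at $a_1,\dots,a_{i-1}$. This span has dimension at most $Q=(m+1)q$, and our hypothesis on $q$ allows $\kappa=m/D$ in Lemma 1. So, whatever the earlier points are, the set of $a_i$ with $\lambda_i<\eta$ has volume at most $C\eta^{m/D}$.

Now $\lambda_i$ depends only on $a_1,\dots,a_i$. Integrating in the order $a_q,\dots,a_1$ and summing over the possible sets of indices, we find that tuples of the second kind have volume at most
$$C\eta^{(1-\varepsilon)qm/D}=C\theta^{(1-\varepsilon)^2qm/D}.$$
Adding the two bounds completes the proof. #

**Lemma 2:** Let $f$ be continuous on a non-empty compact set $F\subset\Omega$. Fix a coordinate $x_j$ and an integer $\nu\ge1$, and let $\delta>0$ and $0<\zeta\le1$. Let $S$ be the set of $t\in\mathbb R^\nu$ for which the $\delta$-maximizers on $F$ of
$$f_t=f+t_1x_j+\dots+t_\nu x_j^\nu$$
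include $\nu+1$ points whose $j$-th coordinates differ pairwise by at least $\zeta$. Then, with $C$ depending only on $\Omega$ and $\nu$,

(1) $\operatorname{vol}S\le C\delta^\nu\zeta^{-\nu(2\nu+1)}$; and

(2) if $\nu=1$, then $\operatorname{vol}S\le C\delta\zeta^{-2}$.

**Proof:** Write $W(t)=\max_Ff_t$.

(*ad* (1)): Divide the range of $x_j$ into intervals of length $c\zeta^\nu$, with $c$ a small constant. Classify the $t\in S$ by the intervals containing the $j$-th coordinates of their $\nu+1$ points. There are at most $C\zeta^{-\nu(\nu+1)}$ classes.

Let $t,t'$ belong to one class, with corresponding points $x^i,x'^i$. The function $\pi=f_t-f_{t'}-W(t)+W(t')$ is a polynomial in $x_j$ of degree at most $\nu$. Near-optimality gives $\pi(x^i)\ge-\delta$ and $\pi(x'^i)\le\delta$. Hence $|\pi(x^i)|\le\delta+Cc\zeta^\nu|t-t'|$ for each $i$, and Lagrange interpolation gives
$$|t-t'|\le C\delta\zeta^{-\nu}+Cc\,|t-t'| ,$$
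with $C$ independent of $c$. For small $c$, each class therefore has diameter at most $C\delta\zeta^{-\nu}$, which proves (1).

(*ad* (2)): $W$ is convex with bounded slopes. So $W(t+\tau)+W(t-\tau)-2W(t)$ is non-negative, and its integral over $t\in\mathbb R$ is at most $C\tau^2$. On $S$ it is at least $\tau\zeta-2\delta$. Take $\tau=4\delta/\zeta$. #

From now on, $\mathbb E$ denotes integration over $V\in\mathcal P_d$ against a smooth, compactly supported probability density $\omega$. Lemma 2(2), applied in each coordinate together with Fubini's theorem, shows that $\operatorname{diam}\alpha_V^\delta(a,p)\ge\zeta$ has probability at most $C\delta\zeta^{-2}$. Consequently, for $\delta<1/2$,
$$\mathbb E\operatorname{diam}\alpha^\delta_V(a,p)\le C\delta^{1/2},\qquad \mathbb E\big(\operatorname{diam}\alpha^\delta_V(a,p)\big)^2\le C\delta\log(1/\delta).\tag{4}$$

**Proposition 2:** Let $\gamma$ be admissible for $q$, with degree $d_0$, and let $0<s<\gamma+1/q$. There is an order of differences $K>s$ with the following property. For every $d\ge d_0$, every $\omega$ and every polynomial $\psi$,
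$$\mathbb E\Big(\Delta\int_S\psi(\xi_V(a,p),a)\,da\Big)^q\le Ch^{sq}$$
for all small $h$, uniformly in $p\in P_h$ and in the measurable set $S\subset A$.

**Proof:** Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)\gamma q+1>sq$, then choose $K>sq/\varepsilon$, and put $\theta=h^{1-\varepsilon}$. The left side equals
$$\int_{S^q}\mathbb E(f_1\cdots f_q)\,da_1\cdots da_q,\qquad f_i=\Delta\,\psi(\xi_V(a_i,p),a_i).$$
The $f_i$ are bounded. We estimate the integrand in two ways.

*Tangled tuples.* For $0\le\tau\le Kh$, put $R_\tau=T_{a_i,p}\,T_{a_i,p+\tau e}^{-1}$. If $V\in\operatorname{supp}\omega$, the point $R_\tau\xi_V(a_i,p+\tau e)$ belongs to $\alpha_V^{Ch}(a_i,p)$ and lies within $Ch$ of $\xi_V(a_i,p+\tau e)$. So
$$|f_i|\le C\big(h+\operatorname{diam}\alpha_V^{Ch}(a_i,p)\big).$$
By (4) and the Cauchy–Schwarz inequality, $|\mathbb E(f_1\cdots f_q)|\le C\,\mathbb E|f_1f_2|\le Ch\log(1/h)$. The tangled tuples thus contribute at most $C\theta^{\gamma q}h\log(1/h)\le Ch^{sq}$.

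*Tuples with a free index.* Let $i$ be free, with polynomial $\pi$. Define linear maps $L_\tau$ of $\mathcal P_d$ into itself by
$$(L_\tau V)(x,a)=V(x,a)+\pi(a)\big(V(R_\tau x,a_i)-V(x,a_i)\big).$$
For small $h$ we have $\|L_\tau-\mathrm{Id}\|\le Ch/\theta\le1/2$. Each derivative of $L_\tau$ in $\tau$ is $O(1/\theta)$.

The map $L_\tau$ does not change the utility of $a_j$ for $j\neq i$, so it preserves $\Phi(V)=\prod_{j\ne i}f_j$. It changes the utility of $a_i$ to $V(R_\tau\,\cdot\,,a_i)$, so that
$$\xi_{L_\tau V}(a_i,p+\tau e)=R_\tau^{-1}\xi_V(a_i,p).$$
Substituting $L_\tau V$ for $V$, we obtain
$$\mathbb E\big[\psi(\xi_V(a_i,p+\tau e),a_i)\,\Phi(V)\big]=\int\psi(R_\tau^{-1}\xi_V(a_i,p),a_i)\,\Phi(V)\,\omega(L_\tau V)\det L_\tau\,dV .$$
The right side is smooth in $\tau$, with $K$-th derivative $O(\theta^{-K})$. Its $K$-th difference at $\tau=0$ is $\mathbb E(f_1\cdots f_q)$. This is therefore $O((h/\theta)^K)=O(h^{sq})$, as required. #

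**Lemma 3:** Let $(B_h)_{0<h<1}$ be a definable family of subsets of $\mathbb R^N$ such that $\operatorname{vol}(B_h\cap O)\to0$ as $h\to0$, for every ball $O$. Then every point outside a closed nowhere dense set has a neighbourhood which is disjoint from $B_h$ for all sufficiently small $h$.

**Proof:** The definable set $S=\{(h,V)\mid V\in\partial B_h\}$ has fibres of dimension less than $N$, so $\dim S\le N$. By (R2), the closed set $S_0=\{V\mid(0,V)\in\bar S\}$ has dimension less than $N$, and is thus nowhere dense.

A point outside $S_0$ is the centre of a ball $O$ which misses $\partial B_h$ for all small $h$. Being connected, $O$ is either contained in $B_h$ or disjoint from it. For small $h$, the hypothesis on volumes excludes the first alternative. #

**Lemma 4:** Let $L\ge1$, let $k\ge2$ be even, and put $R=(n+m)Lk$. Given nodes $w_1,\dots,w_L\in\Omega\times A$, with repetitions allowed, write $\Pi(w)=\prod_i|w-w_i|^k$. Then $\Pi\in\mathcal P_R$, and for each $f\in\mathcal U$ there is $Jf\in\mathcal P_R$ with
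$$\|Jf\|\le C_0\|f\|_R,\qquad|f-Jf|\le C_0\|f\|_R\,\Pi\quad\text{on }\Omega\times A,$$
where $C_0$ depends neither on $f$ nor on the nodes.

**Proof:** Let $I_j$ be Hermite interpolation in the $j$-th variable at the $j$-th coordinates of the nodes, each repeated $k$ times. Put $J=I_1\cdots I_{n+m}$. By Newton's formula, the coefficients of $Jf$ are bounded combinations of mixed divided differences of $f$, of order less than $Lk$ in each variable. Divided differences are bounded by the corresponding derivatives, wherever the nodes lie. This gives the first inequality.

For the second, write $f-Jf=\sum_j(\mathrm{Id}-I_j)I_1\cdots I_{j-1}f$. The $j$-th term is a divided difference of order $Lk$ of $I_1\cdots I_{j-1}f$ in the $j$-th variable, multiplied by $\prod_i(w-w_i)_j^k$. The first factor is at most $C\|f\|_R$ in absolute value, and the second is at most $\Pi(w)$. #

**Proposition 3:** Let $\gamma$ be admissible for $q$, and let $0<s<\gamma+1/q$. There is a collection of open sets $\mathcal N\subset\mathcal U$, with dense union, each having the following properties.

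(1) For $U\in\mathcal N$, the set $\alpha_U(a,p)$ is a singleton for almost all $(a,p)$. For each $\varphi\in\mathcal U$, the functions $M_U^\varphi$ $(U\in\mathcal N)$ are bounded in $B^s_{q,\infty}(P)$.

(2) Suppose $0<\sigma<s-\ell/q$. Then, for $U\in\mathcal N$ and *every* $p\in P$, the set $\alpha_U(a,p)$ is a singleton for almost all $a$. For each $\varphi$, the functions $M^\varphi_U$ $(U\in\mathcal N)$ are bounded in $C^\sigma(P)$, without modification on a null set.

**Proof:** (*ad* (1)): We fix the constants in the following order. Choose $s<s'<s''<\gamma+1/q$, and let $K$ be given by Proposition 2 for $s''$. Choose a rational $\varepsilon\in(0,1)$ with
$$s'q-\varepsilon(mq+m+\ell)\ge sq .\tag{5}$$
Put $\nu=m+\ell+1$, $\mu=1/(2\nu(2\nu+1))$ and $L=(\nu+1)^n$. Choose an even $k$ with $\varepsilon\mu k>3s'q$, and let $R$ be as in Lemma 4. Finally, let $d\ge\max(d_0,\nu,R)$ be arbitrary.

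Write $r=h^\varepsilon$ and $A'=[-1,1]^m$. For $b\in A'$, let $M_U^{\varphi,b}$ be defined like $M_U^\varphi$, but with the integral restricted to $A\cap(b+[0,r]^m)$. Then
$$M_U^\varphi=r^{-m}\int_{A'}M_U^{\varphi,b}\,db .\tag{6}$$

*Polynomial utilities.* Consider three conditions on $V\in\mathcal P_d$ at scale $h$.

(i) For no $(a,p)$ does $\alpha_V^h(a,p)$ contain $\nu+1$ points which, in some one coordinate, differ pairwise by at least $h^\mu$.

(ii) $\int_{A\times P}\operatorname{diam}\alpha_V^h\le h^{1/3}$.

(iii) $\int_{A'\times P_h}(\Delta M_V^{\psi,b}(p))^q\,db\,dp\le h^{s'q}$ for every coordinate direction and every monomial $\psi\in\mathcal P_d$.

Let $B_h$ be the set of $V$ violating one of them. The maps $\xi_V(a,p)$ and $\operatorname{diam}\alpha_V^h(a,p)$ are globally subanalytic in all their arguments, and the $q$-th power in (iii) can be written as a multiple integral. By (R2), the family $(B_h)$ is definable.

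For every $\omega$, the probability of $B_h$ tends to $0$. For (ii) and (iii), this follows from Markov's inequality with (4) and Proposition 2. For (i), fix an $h$-net of $A\times P$ with $O(h^{-m-\ell})$ points. A violation by $V\in\operatorname{supp}\omega$ produces, at a point of the net, $\nu+1$ points which are $Ch$-optimal and $h^\mu/2$-separated in one coordinate. By Lemma 2(1), this has probability at most
$$Ch^{-m-\ell}\,h^{\nu}\,h^{-1/2}=Ch^{1/2}.$$

Since $\omega$ may be taken bounded below on any given ball, Lemma 3 applies. Each $V_0$ in a dense subset of $\mathcal P_d$ thus has a neighbourhood $O\subset\mathcal P_d$ on which (i)–(iii) hold at all scales below some $h_0>0$.

*Approximation from below.* Fix such a $V_0$. Given $U\in\mathcal U$ and $L$ nodes, put
$$V=V_0+J(U-V_0)-C_0\|U-V_0\|_R\,\Pi .$$
By Lemma 4, there is an open $C^R$ ball $\mathcal N\subset\mathcal U$ about $V_0$ such that, for all $U\in\mathcal N$ and *all* choices of nodes,
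$$V\in O\qquad\text{and}\qquad0\le U-V\le\Pi\ \text{ on }\Omega\times A.\tag{7}$$
Polynomials are dense in $\mathcal U$ and $d$ is arbitrarily large, so these balls $\mathcal N$ have dense union. Let $U\in\mathcal N$. The constants below are uniform over $\mathcal N$.

First, $U$ satisfies (i) for $h<h_0$. For suppose that $x^0,\dots,x^\nu$ violate it at $(a,p)$, and include the points $(x^i,a)$ among the nodes. By (7), $V\le U$ with equality at the nodes. So the $x^i$ are also $h$-optimal for $V\in O$, a contradiction. It follows that every set $\alpha_U^h(a,p)$ is covered by $L$ cubes of side $2h^\mu$ with centres in $\Omega$.

*Localization.* Let $h$ be small and put $\delta=h^{3s'q}$. Divide $A'\times P$ into $O(r^{-m-\ell})$ boxes $\Gamma$ of side at most $r$. Let $\Gamma^*$ be the set of points of $A\times P$ within distance $(m+K)r$ of $\Gamma$. It contains every argument of $\xi_U$ which enters $\Delta M_U^{\varphi,b}(p)$ for $(b,p)\in\Gamma$. We may assume that it contains a point $(a_0,p_0)$.

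If $(a,p)\in\Gamma^*$ and $T_{a,p}y\in\alpha_U(a,p)$, then $T_{a_0,p_0}y\in\alpha_U^{Cr}(a_0,p_0)$. Cover the latter set by $L$ cubes as above, with centres $x^i$, and take the points $(x^i,a_0)$ as nodes. Then
$$\Pi(x,a)\le Cr^{\mu k}\le\delta\qquad\text{for }(a,p)\in\Gamma^*,\ x\in\alpha_U(a,p).$$
For the corresponding $V$, (7) gives
$$\alpha_U(a,p)\subset\alpha_V^\delta(a,p)\qquad\text{on }\Gamma^*.\tag{8}$$
The sets $\Gamma^*$ cover $A\times P$. So (8) and (ii) at scale $\delta$ give $\int\operatorname{diam}\alpha_U\le Cr^{-m-\ell}\delta^{1/3}$, which tends to $0$ by (5). Thus $\alpha_U$ is single-valued almost everywhere.

Now put $\psi=J\varphi$, using the same nodes. By Lemma 4 and (8), $\|\psi\|\le C$ and
$$|\varphi(\xi_U(a,p),a)-\psi(\xi_V(a,p),a)|\le C\big(\delta+\operatorname{diam}\alpha_V^\delta(a,p)\big)\qquad\text{on }\Gamma^* .$$
Hence $|\Delta M_U^{\varphi,b}-\Delta M_V^{\psi,b}|$ is bounded and, by (ii), has integral at most $C\delta^{1/3}=Ch^{s'q}$ over $\Gamma\cap(A'\times P_h)$. The same bound then holds for its $q$-th power. Expanding $\psi$ in monomials and applying (iii) to $V$, we get
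$$\int_{\Gamma\cap(A'\times P_h)}(\Delta M_U^{\varphi,b}(p))^q\,db\,dp\le Ch^{s'q}.$$
Sum over $\Gamma$ and use (6), Hölder's inequality and (5):
$$\|\Delta M_U^\varphi\|_{L^q(P_h)}^q\le Cr^{-mq-m-\ell}h^{s'q}\le Ch^{sq}.$$
By (R1), this proves (1).

(*ad* (2)): By (R1), each $M_U^\varphi$ agrees almost everywhere with a $C^\sigma$ function $\tilde M_U^\varphi$, with a bound uniform over $\mathcal N$. Omit the superscript for the vector-valued choice $\varphi=x$. Fix $U\in\mathcal N$, and put $U_t=U+\langle t,x\rangle$ for small $t\in\mathbb R^n$.

By upper semi-continuity of the optimizer [Sertel, 1972], $\xi_{U_t}(a,p)$ is continuous in $(t,p)$ wherever $\alpha_{U_t}(a,p)$ is a singleton. By (1) and dominated convergence, $t\mapsto M_{U_t}$ is continuous into $L^1(P)$. The functions $\tilde M_{U_t}$ are equicontinuous, so $\tilde M_{U_t}(p)$ is continuous in $t$ for every $p$.

Fix $p$. The convex function $W(t)=\int_A\max_{F(a,p)}U_t(\cdot,a)\,da$ has directional derivatives
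$$W'(t;z)=\int_A\max\{\langle z,x\rangle\mid x\in\alpha_{U_t}(a,p)\}\,da .$$
So $W$ is differentiable at $t$ exactly when $\alpha_{U_t}(a,p)$ is a singleton for almost all $a$. At such $t$, the function $M_{U_t}$ is continuous at $p$, whence $\nabla W(t)=M_{U_t}(p)=\tilde M_{U_t}(p)$.

The gradient of the Lipschitz function $W$ thus agrees almost everywhere near $0$ with a continuous function. So $W$ is $C^1$ there, and in particular differentiable at $0$. This proves the assertion about singletons. It follows that every $M^\varphi_U$ is continuous on $P$, and hence equals $\tilde M_U^\varphi$. #

**SMOOTHNESS THEOREM I:** Let $X$ and $T$ be as in the Notation.

(1) For every $\ell$ and every $s<(m+1)/2$, generically $M_U^\varphi\in H^s(P)$ for all $\varphi\in\mathcal U$.

(2) Let $\sigma>0$. Suppose either that $\sigma<(m+1-\ell)/2$, or that some integer $D\ge1$ satisfies
$$\ell<\frac{1}{2D(m+1)^2}\binom{m+D}{m}\qquad\text{and}\qquad\sigma\le\frac mD\left(1-2\sqrt{\frac1m+\frac1D}\,\right).$$
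Then, generically, at every $p\in P$ almost every type has a unique optimal choice, and $M_U^\varphi\in C^\sigma(P)$ for all $\varphi\in\mathcal U$.

**Proof:** (*ad* (1)): By Proposition 1(1), we may take $q=2$ and $\gamma=m/2$ in Proposition 3. Then apply (R1).

(*ad* (2)): By Proposition 3(2), it suffices to find an even $q$ and an admissible $\gamma$ with $\sigma<\gamma-(\ell-1)/q$. In the first case, take $q=2$ and $\gamma=m/2$.

In the second case, $\varepsilon=(1/m+1/D)^{1/2}$ is less than $1/2$, because $\sigma>0$. Proposition 1(2) applies with $q=2D\ell$. As $\varepsilon^2m>1$,
$$\gamma-\frac{\ell-1}q>(1-\varepsilon)^2\frac mD-\frac1{2D}>(1-2\varepsilon)\frac mD\ge\sigma .$$
This completes the proof. #

In model (S), the smoothness holds in tastes, incentive and parameter together, and varying the first two costs nothing in the exponent.

**COROLLARY:** In model (S), let $\sigma$ be as in Theorem I(2), and let $u(x,a,y)$ be smooth on $\Omega\times A\times\mathbb R$ with $\partial u/\partial y>0$. There is an open dense set of incentive functions $g\in\mathcal U$ with the following property. Let $(u_\lambda,g_\lambda)$ be any smooth family, with $\lambda$ of any finite dimension and $(u_0,g_0)=(u,g)$, and put $U_\lambda=u_\lambda(x,a,g_\lambda(x,a))$. Then, for every $\varphi\in\mathcal U$, the function $M^\varphi_{U_\lambda}(p)$ is locally $C^\sigma$ in $(\lambda,p)$, for $\lambda$ near $0$ and $p$ interior to $P$.

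**Proof:** The inequalities in the last proof are strict, so Proposition 3(2) holds for some $\sigma'>\sigma$. By the implicit function theorem, $g\mapsto u(x,a,g(x,a))$ is a homeomorphism of $\mathcal U$ onto an open subset of $\mathcal U$. So, for an open dense set of $g$, the function $U_0$ lies in one of the sets $\mathcal N$.

For a small constant $c>0$, all small $\lambda$, all $p\in P$ and each coordinate vector $e_j$, the utility
$$U_{\lambda+c(x_2-p)_1e_j}(x_1,x_2,a)$$
also lies in $\mathcal N$. Its mean optimizer at $p+\tau e_1$ is $M^\varphi_{U_{\lambda+c\tau e_j}}(p+\tau e_1)$. Thus $M^\varphi_{U_\lambda}(p)$ is uniformly $C^{\sigma'}$ along the lines of direction $(ce_j,e_1)$, as well as along those of direction $(0,e_i)$. These directions form a basis. Apply (R1) with $q=\infty$ on small cubes in the corresponding coordinates. #

**SMOOTHNESS THEOREM II:** Consider model (S) or (W), and let $\rho$ be any smooth probability density on $A$. There is a linear form $z^*$ such that, for $\varphi(x,a)=\rho(a)z^*(x)$, the following hold.

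(1) For all $U$ in a non-empty open subset of $\mathcal U$, the function $M_U^\varphi$ belongs neither to $H^{(m+1)/2}(P)$ nor to any $C^\sigma(P)$ with $\sigma>m/2$.

(2) Let $D\ge2$ be even and $\ell\ge\binom{m+D-1}{m}$. For all $U$ in a non-empty open subset of $\mathcal U$, the function $M_U^\varphi$ belongs to no $C^\sigma(P)$ with $\sigma>m/D$.

In model (W), these utilities may be taken strictly increasing in every good.

**Proof:** Fix $p_0$ interior to $P$. In (S), take distinct interior points $y^0,y^1$ of $X_1$, put $z^j=(y^j,p_0)$, and let
$$U_0(x)=(x_2-p_0)_1\langle x_1,y^1-y^0\rangle-|x_1-y^0|^2|x_1-y^1|^2 .$$
In (W), take distinct strictly positive $z^0,z^1$ with $\langle p_0,z^j\rangle=1$, and let
$$U_0(x)=\lambda\langle p_0,x\rangle-|x-z^0|^2|x-z^1|^2,$$
with $\lambda$ so large that all first partial derivatives of $U_0$ are positive on $\Omega$.

In either case the maximizers at $p_0$ are exactly $z^0$ and $z^1$. Both are non-degenerate, so they continue to smooth branches $z^j(p)$ of local maximizers. Put $c(p)=U_0(z^1(p))-U_0(z^0(p))$. Then $c(p_0)=0$. By the envelope theorem, $\nabla c(p_0)$ equals $|y^1-y^0|^2e_1$ in (S) and $-\lambda(z^1-z^0)$ in (W), so it is non-zero.

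Near $z^1$ there is a smooth map $\Theta$ with $\Theta(z^1(p))=p$. It is $\Theta(x)=x_2$ in (S), and $\Theta(x)=\nabla U_0(x)/\langle x,\nabla U_0(x)\rangle$ in (W). Let $\chi$ be a smooth function equal to $1$ near $z^1$, supported in the domain of $\Theta$ and away from $z^0$. Given a smooth function $w(p,a)$, put
$$U_t(x,a)=U_0(x)+t\,\chi(x)\,w(\Theta(x),a).$$

There is a cube $P_0$ about $p_0$ such that, for all $U$ near $U_0$ and all $(a,p)\in A\times P_0$, every maximizer lies on one of two smooth branches $z^0_U(a,p)$, $z_U^1(a,p)$. Let $\Psi(a,p)$ be the utility on the second branch minus that on the first. For $U=U_t$, the envelope theorem gives $\partial\Psi/\partial t=w$ at $t=0$. Take first $t>0$ small, and then $U$ in a small neighbourhood of $U_t$. We obtain
$$\Psi(a,p)=c(p)+t\big(w(p,a)+\epsilon(a,p)\big),\tag{9}$$
with $\epsilon$ as small as we please in any prescribed $C^R$ norm.

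Let $z^*(x)=\langle x,z^1-z^0\rangle$, and fix $a_*$ interior to $A$ with $\rho(a_*)>0$. On $P_0$, the function $M_U^\varphi$ is the sum of a smooth function and
$$\Sigma(p)=\int_{S(p)}f(a,p)\,da,\qquad f=\rho(a)\,z^*(z_U^1-z_U^0),$$
where $\{\Psi(\cdot,p)>0\}\subset S(p)\subset\{\Psi(\cdot,p)\ge0\}$. The integrand is smooth, non-negative, and positive near $a_*$. It remains to choose $w$.

(*ad* (1)): Take $w=-|a-a_*|^2$. By (9), $\Psi(\cdot,p)$ is strongly concave, with its maximizer near $a_*$. Its maximum value $\mu(p)$ is smooth and $C^1$-close to $c(p)$, so it has a regular zero $p_*$ near $p_0$.

Near $p_*$, the Morse lemma with parameters writes $\Sigma(p)$ as the integral of a smooth positive function over $\{y\in\mathbb R^m\mid |y|^2<\mu(p)\}$. Hence $\Sigma=\mu_+^{m/2}f_1$, with $f_1$ smooth and positive. Use $\mu$ as a coordinate. The function $\tau_+^{m/2}$ is not $C^\sigma$ at $0$ for $\sigma>m/2$. After a smooth cutoff, its Fourier transform has modulus asymptotic to a positive multiple of $|\hat\tau|^{-m/2-1}$, so it is not locally in $H^{(m+1)/2}$ either.

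(*ad* (2)): By the hypothesis on $\ell$, there are affine functions $c_\beta(p)$, for $0<|\beta|<D$, which vanish at $p_0$ and whose gradients, together with $\nabla c(p_0)$, are linearly independent. Take
$$w=-|a-a_*|^D+\sum_{0<|\beta|<D}c_\beta(p)(a-a_*)^\beta .$$
By (9), all derivatives of $\Psi(\cdot,p)$ of order less than $D$ vanish at $a_*$ exactly when
$$c(p)+t\epsilon(a_*,p)=0,\qquad\beta!\,c_\beta(p)+\partial_a^\beta\epsilon(a_*,p)=0\quad(0<|\beta|<D).$$
This system is a $C^1$-small perturbation of a submersion vanishing at $p_0$, so it has a solution $p_*$ near $p_0$. Taylor's formula then gives
$$-2t|a-a_*|^D\le\Psi(a,p_*)\le-\tfrac t2|a-a_*|^D\qquad(a\in A).$$

Along $p=p_*+\tau\nabla c(p_0)$, with $\tau$ small, $\partial\Psi/\partial\tau$ lies between two positive constants. So $\Sigma$ vanishes for $\tau\le0$. For $\tau>0$, the set $S(p)$ lies between two balls about $a_*$ with radii proportional to $\tau^{1/D}$, and $\Sigma$ is at least a positive multiple of $\tau^{m/D}$. But a $C^\sigma$ function vanishing for $\tau\le0$ is $O(\tau^\sigma)$. This completes the proof. #

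**COROLLARY (the threshold):**

(1) Fix $\sigma>0$ and put $\Lambda=(1+\sigma)^{1+1/\sigma}/\sigma$. There are $C$ and $m_0$, depending only on $\sigma$, such that the conclusion of Theorem I(2) holds whenever $m\ge m_0$ and
$$\ell\le\Lambda^{m-C\sqrt m}.$$
In models (S) and (W), it fails on a non-empty open set of utilities whenever
$$\ell\ge(1+\sigma)\Lambda^m .$$
For $\sigma=1$, we have $\Lambda=4$.[3]

(2) In model (S) or (W), let $\sigma^*(m,\ell)$ be the supremum of the $\sigma$ for which all $M_U^\varphi$ are generically $C^\sigma$. Let $D$ be the least integer with $\binom{m+D}m>\ell$. If $m\to\infty$, $\log\ell/\log m\to\infty$ and $\log\ell=O(m)$, then
$$\sigma^*(m,\ell)=(1+o(1))\,m/D .$$

**Proof:** (*ad* (1)): Take $D=\lfloor m/\sigma-C_1\sqrt m\rfloor$. If $C_1$, and then $m$, are large enough, the condition on $\sigma$ in Theorem I(2) holds. Stirling's formula gives $\binom{m+D}m=\Lambda^{m+O(\sqrt m)}$, and the first assertion follows.

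For the second, let $D$ be the least even integer exceeding $m/\sigma$. Then $D-1\le m/\sigma+1$, and the binomial theorem gives
$$\binom{m+D-1}{m}\le(1+1/\sigma)^m(1+\sigma)^{D-1}\le(1+\sigma)\Lambda^m .$$
Since $m/D<\sigma$, Theorem II(2) applies.

(*ad* (2)): The hypotheses give $D\to\infty$ and $D=O(m)$. Theorem II(2), applied to whichever of $D$ and $D-1$ is even, yields $\sigma^*\le m/(D-1)$.

Conversely, fix $\varepsilon>0$ and put $D'=\lceil(1+\varepsilon)D\rceil$. Then
$$\binom{m+D'}m\ge(1+m/D')^{\varepsilon D}\binom{m+D}m>(1+m/D')^{\varepsilon D}\,\ell .$$
The factor multiplying $\ell$ eventually exceeds every fixed power of $m$. It is at least $m^{\varepsilon D/2}$ when $D'\le\sqrt m$, and at least $e^{c\sqrt m}$, for some $c>0$, otherwise. So Theorem I(2) applies with $D'$ and gives $\sigma^*\ge(1-o(1))m/D'$. Let $\varepsilon\to0$. #

**Historical Note:** [Sertel, 1972] treats a single optimizer under purely topological hypotheses, far weaker than ours, and concludes upper semi-continuity. The smoothing of demand by aggregation, proposed in [Debreu, 1972], was taken up for finite-dimensional families of preferences in [Sondermann, 1975] and [Araujo and Mas-Colell, 1978]. These studies are mainly concerned with single-valuedness and continuity of mean demand, as are [Mas-Colell and Neuefeind, 1977], [Dierker, Dierker and Trockel, 1980a] and [Allen, 1982].

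The closest published results on derivatives known to us are those of [Dierker, Dierker and Trockel, 1980b, 1984]. The first averages over wealth and obtains differentiability away from an exceptional set of prices. The second obtains a $C^1$ mean demand for populations dispersed along the action of prices on preferences. That is a special structure, which supplies essentially one direction of heterogeneity for each price. The contributions of the present study are the exact Sobolev exponent, the asymptotic Hölder exponent, and the sufficiency and necessity of logarithmically many directions, with the exact constant.

Several ideas are borrowed. Trading a change of prices for a change of preferences, as in Proposition 2, comes from the literature just cited. Proving smoothness for almost every member of a family by moment estimates is in the tradition of [Peres and Schlag, 2000]. The determinant in Lemma 1 is that of [Bombieri and Pila, 1989], and its lower bound in terms of volume is a non-concentration inequality of the kind studied in [Gressman, 2022]. Estimate (2) is a standard device of tame geometry; see [Yomdin and Comte, 2004]. The degenerate points used in Theorem II are familiar from the theory of oscillatory integrals [Arnold, Gusein-Zade and Varchenko, 1988].

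## FOOTNOTES

1. The rule for breaking ties is only a convenience. On the generic sets of Theorem I, any other measurable selection gives the same mean: almost everywhere in part (1), and everywhere in part (2). The proof of Theorem II applies to every measurable selection.

2. Utilities with positive marginal utilities form an open subset of $\mathcal U$, so Theorem I also holds relative to them. Theorem I further allows any positive wealth depending analytically on $(a,p)$, such as the value of a type-dependent endowment: multiply $T_{a,p}$ by that wealth.

3. The Corollary determines the base $\Lambda$ exactly. It does not locate the transition within the range from $\Lambda^{m-C\sqrt m}$ to $(1+\sigma)\Lambda^m$.
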